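# A Square-Root Ceiling for Spectral Allocation: What a Tolerant Bulk Is Worth in the Noiseless Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026) find that Muon's step size is set by a sharp *volatile head* of the update spectrum, while a *tolerant bulk* would accept much larger steps. We determine how much any optimiser can gain from such a landscape, in the worst case and without gradient noise. Consider matrix losses whose curvature in the spectral norm lies between $-L$ and $\Lambda$, and is at most $L$ once $k$ left and $k$ right directions are removed. These directions may vary from point to point. For initial gap $D$, small $\epsilon$ and sufficiently large matrices, we show that the number of queries needed to find a gradient of nuclear norm at most $\epsilon$ is

$$\min\{\Lambda,\sqrt{k\Lambda L}\}\;D/\epsilon^2$$

up to a factor $O(\log 2k)$. Tuned constant-step Muon needs $\Theta(\Lambda D/\epsilon^2)$. The lower bound holds for randomised methods that know the head and observe exact derivatives of every order. The upper bound uses only values and gradients, does not depend on the matrix dimensions, and never estimates the head. Constant-step head-anchored allocations, including idealised SAMuon, do not improve on Muon's worst-case order. Neither does the exact loss-optimal allocation of the gradient.

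## 1 Introduction

Muon (Jordan et al., 2024) gives every singular direction of its momentum buffer the same step size. Wu et al. (2026) probed these directions separately during Transformer training. The leading direction carried about 85–95% of the summed probe curvature, and the others tolerated steps several times larger. Their optimiser, SAMuon, keeps Muon's step on the head and enlarges it on the bulk, which saves 13.3–24.0% of training tokens.

How much more could be saved is unknown. The headroom estimate of Wu et al. ignores interactions between probes, and their convergence bound becomes weaker as the bulk is amplified. They ask whether allocations that account for interactions, change over time or differ between blocks would do much better. We study the limit of all such refinements: **if the bulk is $\Gamma$ times less curved than the head, by what factor can any optimiser outperform Muon?**

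One might hope for a factor $\Gamma$, obtained by running at the step size of the bulk. In the noiseless model of Section 3, which also bounds negative curvature at the bulk level, the worst-case answer for a head of rank $k$ is

$$\max\{1,\sqrt{\Gamma/k}\},$$

up to a factor $O(\log 2k)$, for small tolerances and large matrices. Head ranks add across layers. Thus a single sharp direction in each of $\Gamma$ layers leaves at most a logarithmic gain.

**Our contributions:**

**1) A ceiling for every local method.** Theorem 4.1 gives the lower bound for randomised algorithms that see the loss in an arbitrarily small neighbourhood of each query. It covers optimisers supplied at every iteration with the slope and curvature of every probe and with all cross-probe interactions.

**2) An optimiser that reaches the ceiling up to a logarithm.** Theorem 5.2 gives the upper bound. The method takes a Muon step whose length is set by the bulk, then repairs the damage to the head with an accelerated Euclidean method. For fixed $k$ and small $\epsilon$, the two bounds agree up to constants.

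**3) A separation from spectral allocation.** Proposition 4.2 shows that two natural allocation rules keep Muon's worst-case order, already for $k=1$.

## 2 Related work

**Muon and Spectral Reweighting.** Muon's rate under spectral-norm smoothness follows from its interpretation as steepest descent (Carlson et al., 2015; Pethick et al., 2025). Tao et al. (2026) give a lower bound for the Muon iteration itself. Chaitanya et al. (2026) compare two-band and per-direction reweighting to first order in the gains. These results do not bound what arbitrary methods can gain from a head and a bulk.

**Hessians with Few Large Eigenvalues.** Liu et al. (2023) and Doikov et al. (2024) obtain faster rates by treating the leading Hessian eigenvectors separately, for quadratics or under a Lipschitz Hessian. As in the basic model of Doikov et al., we use one parameter for both the remaining positive curvature and the negative curvature. Our head is much larger than theirs: a rank-$k$ head of an $m\times n$ matrix spans $k(m+n-k)$ dimensions. We also assume no Lipschitz bound on the Hessian.

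**Weak Convexity and Oracle Lower Bounds.** The closest results are Euclidean. There, the rate $\sqrt{\Lambda L}\,D/\epsilon^2$ is attainable up to logarithms (Carmon et al., 2018) and necessary for first-order span methods (Zhou and Gu, 2019). The latter gives the case $k=1$ of our lower bound for that restricted class. Converting the Euclidean upper bound to the nuclear norm costs a factor $\min(m,n)$. We remove that factor and determine the dependence on $k$.

Our hard instance combines the shifted maxima of Nemirovski and Yudin (1983), the local smoothing of Guzmán and Nemirovski (2015), and randomly rotated chains (Woodworth and Srebro, 2016; Carmon et al., 2020). Using a norm inside the maximum to handle large queries follows Diakonikolas and Guzmán (2019). Li and Pan (2026) chain blocks to prove lower bounds for nonsmooth weakly convex functions in Euclidean space.

## 3 Preliminaries

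We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the spectral, nuclear, Frobenius and Schatten-$p$ norms, and $|\cdot|$ for the Euclidean norm. If $G=\sum_i\sigma_iu_iv_i^\top$, then

$$\operatorname{polar}(G)=\sum_{\sigma_i>0}u_iv_i^\top,\qquad \operatorname{clip}_R(G)=\sum_i\min(\sigma_i,R)\,u_iv_i^\top .$$

Fix an integer $k\ge1$ and $0<L\le\Lambda$, and put $\Gamma=\Lambda/L$. The class $\mathcal F(k,L,\Lambda,D)$ consists of the $C^2$ functions $f:\mathbb R^{m\times n}\to\mathbb R$ with $f(0)-\inf f\le D$ that satisfy two assumptions.

**Assumption 3.1 (Curvature Range).** For all $W$ and $H$,
$$-L\|H\|^2\le\nabla^2f(W)[H,H]\le\Lambda\|H\|^2 .$$

**Assumption 3.2 (Tolerant Bulk).** For every $W$ there are orthogonal projectors $P_W,Q_W$ of rank at most $k$ such that
$$\nabla^2f(W)[H,H]\le L\|H\|^2\quad\text{whenever }P_WH=0\text{ and }HQ_W=0 .$$

The projectors need not be known or continuous in $W$. If they project onto the leading $k$ singular vectors of the buffer, the bulk update $\sum_{i>k}u_iv_i^\top$ is such an $H$. The class is an idealisation, since Wu et al. measure only individual directions along a trajectory. Also, $\Gamma$ is a ratio of curvatures, whereas their head gap is a ratio of step sizes.

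Losses of several weight matrices, normed by the largest of their spectral norms, are included. Place the matrices on the diagonal of one block matrix and take $k$ to be the sum of their head ranks.

A point is *$\epsilon$-stationary* if $\|\nabla f(W)\|_*\le\epsilon$. At any other point, the Muon step $-(\epsilon/\Lambda)\operatorname{polar}(\nabla f(W))$ lowers $f$ by at least $\epsilon^2/(2\Lambda)$. Muon therefore needs at most $2\Lambda D/\epsilon^2$ steps.

Throughout, $\ell_x=\log_2(2x)$ and $p=2\ell_k$, so $2\le p\le2k$ and $(2k)^{2/p}=2$. We use the following consequence of the uniform smoothness inequality of Ball, Carlen and Lieb (1994). It holds for Schatten and vector $p$-norms with $p\ge2$:

$$\|Z+E\|_p^2+\|Z-E\|_p^2\le2\|Z\|_p^2+2(p-1)\|E\|_p^2. \tag{1}$$

## 4 Limits on exploiting the tolerant bulk

### 4.1 A lower bound for every local method

A *local algorithm* chooses query points adaptively, possibly at random. Each reply depends only on the restriction of $f$ to an arbitrarily small neighbourhood of the query. The output counts as a query.

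**Theorem 4.1 (Square-Root Ceiling).** There is an absolute constant $c>0$ with the following property. Suppose $\epsilon^2\le cLD$, $n\ge k$, and $m$ exceeds a fixed polynomial in $\Gamma$ and $LD/\epsilon^2$. For every local algorithm there is $f\in\mathcal F(k,L,\Lambda,D)$ such that, with probability at least $9/10$, none of the first $T$ queries is $\epsilon$-stationary, where

$$T=\frac{cD}{\epsilon^2}\cdot\begin{cases}\sqrt{k\Lambda L/\ell_k},&k\ell_k\le\Gamma,\\[2pt] \Lambda/\ell_\Gamma,&k\ell_k>\Gamma.\end{cases}$$

The function depends only on the first $k$ columns of $W$. Its head is therefore fixed and known, and its bulk curvature is zero.

The proof is in Appendix A. The instance is block diagonal, so it can be read as a loss of at most $k$ layers with one sharp singular direction each.

The bound on negative curvature is needed for any gain. If Assumption 3.1 allowed curvature down to $-\Lambda$, the instance with $k=1$ and $L=\Lambda$ would force $\Omega(\Lambda D/\epsilon^2)$ queries despite its flat bulk.

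### 4.2 Why reallocation alone can fall short

Consider two rules, both started at $W=0$.

- An *anchored allocation* takes the step $-\eta\sum_is_{t,i}u_iv_i^\top$ in the singular basis of a zero-initialised momentum buffer. Here $\eta$ is constant, $s_{t,1}=1$, and the other scales are arbitrary. A zero buffer gives a zero step. This includes idealised Muon, SAMuon and SAMuon-lite at a constant learning rate, with any momentum and spectral warmup.
- The *loss-optimal allocation* minimises $f$ exactly and jointly over all coefficients in the singular basis of the current gradient.

**Proposition 4.2.** Let $m\ge2$ and $16\epsilon^2\le\Lambda D$. For either rule, and any choice of its hyperparameters, there is a convex $f\in\mathcal F(1,L,\Lambda,D)$ on which the first $\lfloor\Lambda D/(16\epsilon^2)\rfloor$ steps produce no $\epsilon$-stationary point.

The examples, given in Appendix C, adapt the standard lattice obstruction for sign descent and the zigzag of exact line search. Their gradients have rank one. The conclusion holds however the singular vectors of zero singular values are chosen.

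## 5 Corrected Muon

### 5.1 From pointwise tolerance to a long step

Assumption 3.2 is infinitesimal, and the head may move during a step. The next lemma shows that every step nevertheless has a correction after which only curvature of order $pL$ is paid.

Call $G$ a *$\delta$-gradient at $Y$* if

$$f(Y+X)\ge f(Y)+\langle G,X\rangle-L\|X\|^2-\delta\quad\text{for all }X.$$

By Assumption 3.1, $\nabla f(Y)$ is a $0$-gradient. Put $\lambda=pL/k$.

**Lemma 5.1 (Corrected Descent).** Let $f\in\mathcal F(k,L,\Lambda,D)$, and let $G$ be a $\delta$-gradient at $Y$. For every $H$ there is $Z$ such that

$$f(Y+H+Z)+\lambda\|Z\|_F^2\le f(Y)+\langle G,H+Z\rangle+\delta+28pL\|H\|^2, \tag{2}$$

$$L\|Z\|^2\le2\delta+28pL\|H\|^2. \tag{3}$$

The Frobenius size of the correction is thus governed by $k$, even when $H$ has full rank. A Euclidean method can compete with $Z$ without knowing the head. Alternating long steps with returns to a valley goes back to the ravine method of Gelfand and Tsetlin (1961).

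**Algorithm 1: Corrected Muon.** Set

$$\eta=\frac{\epsilon}{864pL},\quad R=\sqrt{6p}\,\eta,\quad\Delta=LR^2,\quad N=\Big\lceil2\sqrt{\Lambda/\lambda}\Big\rceil,\quad a_t=\frac t{2\Lambda},\quad A_t=\sum_{s=1}^ta_s .$$

*Subroutine* $\operatorname{Correct}(C,r)$. Start from $Y_0=V_0=C$ and $S_0=0$. For $t=1,\dots,N$, compute

$$X_t=\frac{A_{t-1}Y_{t-1}+a_tV_{t-1}}{A_t},\qquad S_t=S_{t-1}+a_t\nabla f(X_t),$$

$$V_t=C-\operatorname{clip}_r(S_t),\qquad Y_t=\frac{A_{t-1}Y_{t-1}+a_tV_t}{A_t}.$$

Return the point $Y_N$ and the averaged gradient $S_N/A_N$.

*Main loop.* Start from $Y=0$ and repeat:

1. Compute $(Y',G)=\operatorname{Correct}(Y,R)$.
2. If $f(Y')\le f(Y)-\Delta/2$, replace $Y$ by $Y'$.
3. Otherwise, if $\|G\|_*\ge\epsilon/4$, replace $Y$ by the point returned by $\operatorname{Correct}(Y-\eta\operatorname{polar}(G),\,3R)$.
4. Otherwise, run momentum-free Muon from $Y$ with step $\epsilon/(16\Lambda)$, and stop at the first $\epsilon$-stationary point.

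The subroutine is accelerated dual averaging (Nesterov, 2005; Tseng, 2008) on a spectral-norm ball. Its analysis under negative curvature follows the approach of Ghadimi and Lan (2016).

### 5.2 Algorithm analysis: query complexity

**Theorem 5.2 (Dimension-Free Upper Bound).** Let $f\in\mathcal F(k,L,\Lambda,D)$ and $\epsilon^2\le LD$. With exact values and gradients, Algorithm 1 finds an $\epsilon$-stationary point in

$$O\!\left(\sqrt{k\ell_k\Lambda L}\;\frac D{\epsilon^2}+\frac\Lambda L\right)$$

queries. The implied constant is absolute, and the algorithm stores $O(1)$ matrices.

The proofs of Lemma 5.1 and Theorem 5.2 are in Appendix B.

**Corollary 5.3.** Let $\epsilon^2\le cLD/\sqrt\Gamma$, with dimensions as in Theorem 4.1. The worst-case query complexity of $\mathcal F(k,L,\Lambda,D)$ is $\min\{\Lambda,\sqrt{k\Lambda L}\}D/\epsilon^2$, up to a factor $O(\ell_k)$. For fixed $k$ it is $\Theta(\sqrt{\Lambda L}\,D/\epsilon^2)$.

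Indeed, the condition on $\epsilon$ absorbs the term $\Lambda/L$, and one may run the better of Muon and Algorithm 1. In the second case of Theorem 4.1, $\ell_\Gamma\le2\ell_k$.

## 6 Discussion

**What better probing can achieve.** In the regime of Corollary 5.3, exact Hessians and advance knowledge of the head improve the worst case by at most $O(\log2k)$ over values and gradients. The factor $\sqrt\Gamma$ missed by the rules of Section 4.2 is recovered by accelerating the correction.

**What the results do not cover.** The bounds are worst-case statements and are consistent with SAMuon's measured savings. Algorithm 1 has large constants and has not been tested. Theorem 4.1 also applies to stochastic oracles, since zero noise is allowed, but we prove no matching upper bound under noise.

**Is there a finer law?** A logarithmic gap in $k$ remains. Our lower bound also uses negative curvature of order $L$, so a larger gain is not excluded for convex losses. Curvature profiles with more than two levels are open as well.

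## 7 Conclusion

For noiseless losses with a rank-$k$ head and negative curvature bounded at the bulk level, a curvature gap $\Gamma$ is worth a worst-case speed-up of $\max\{1,\sqrt{\Gamma/k}\}$ over constant-step Muon. This holds up to $O(\log2k)$, at small tolerances and large dimensions. No local method gains more, and long Muon steps with accelerated corrections attain the gain.

## A Proof of the lower bound

### A.1 Setup and notation

**Lemma A.1 (Local Smoothing of the Maximum).** For every $\delta>0$, in every dimension, there is a smooth convex $\Psi$ such that:

- $|\Psi(y)-\max_iy_i|\le\delta$;
- $\nabla\Psi(y)$ is a probability vector supported on coordinates within $\delta$ of the maximum;
- $\nabla^2\Psi(y)[h,h]\le(3p/\delta)\|h\|_p^2$.

*Proof.* The function
$$\Psi_0(y)=\min_v\Big\{\max_i(y_i-v_i)+\tfrac3{2\delta}\|v\|_p^2\Big\}$$
is convex. Testing $v\pm h$ at $y\pm h$ and applying (1) bounds its symmetric second differences by $(3p/\delta)\|h\|_p^2$. In particular, it is differentiable.

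At a minimising $v$, the gradient $\pi$ of $\Psi_0$ equals the gradient of the penalty. It is also a probability vector supported on the largest coordinates of $y-v$. Hence $v\ge0$ and $(3/\delta)\|v\|_p^2=\langle\pi,v\rangle\le\|v\|_p$, so $0\le v_i\le\delta/3$. The first two properties therefore hold for $\Psi_0$ with $\delta/3$ in place of $\delta$. Convolve with a smooth density supported in the cube of half-width $\delta/3$. ∎

**Variables.** Fix integers $J,b\ge1$ and a large $d$, and put $K=kb$. Divide the first $(k+1)d$ rows of $W$ into $k+1$ blocks of length $d$. For $q\le k$, let $x_q$ be block $q$ of column $q$. Let $z$ be block $k+1$ of column 1. Each of these vectors has length at most $\|W\|$. For a function $F$ of these variables, the columns of the gradient have disjoint supports, so

$$\|\nabla F\|_*\ge\max\Big\{|\nabla_zF|,\ \sum_q|\nabla_{x_q}F|\Big\}. \tag{4}$$

Assign each $i\le K$ a column $q(i)$, using every column $b$ times. Take orthonormal vectors $\xi_{j,i}\in\mathbb R^d$ for $j\le J$ and $i\le K+1$.

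Let $R_0$ be a sufficiently large constant multiple of $J$. Choose a smooth $\varrho$ with $\varrho(t)=t$ on $[0,R_0]$, $0\le\varrho'\le1$ and $\varrho\le2R_0$, by rescaling one fixed function. The map $\rho(z)=\varrho(|z|)z/|z|$ is 1-Lipschitz and has second derivative $O(1/R_0)$. Put
$$w_j=\langle\xi_{j,K+1},\rho(z)\rangle,\qquad w_0=3 .$$

**Scalar functions.** Fix three smooth functions that are constant on $[4,\infty)$ and have bounded first and second derivatives:

- $\theta$ is nondecreasing, equals $0$ on $(-\infty,2]$ and equals $1$ on $[3,\infty)$.
- $\zeta$ is nonnegative and nondecreasing, with $\zeta'\ge1$ on $[-2,2]$.
- $\chi$ vanishes on $[-1,1]$ and satisfies $\chi'\le-15\theta'-\mathbf 1_{\mathcal B}$, where $\mathcal B=(-\infty,-2]\cup[2,3]$.

**The instance.** Put $\beta_j=15(1-\theta(w_{j-1})+\theta(w_j))$. Let $y$ be the vector of the following *pieces*:

$$\begin{aligned}
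\text{lock }(j,i):&\quad 3-i/K-\sqrt b\,\langle\xi_{j,i},x_{q(i)}\rangle-\beta_j &&(j\le J,\ i\le K),\\
\text{exit }j:&\quad -w_j-\beta_j&&(j\le J),\\
\text{wall }q:&\quad \sqrt{1+|x_q|^2}-12&&(q\le k).
\end{aligned}$$

The locks and exit with index $j$ form *stage* $j$. With $\delta=1/(4K)$ in Lemma A.1, define

$$\widetilde F(x,w)=\Psi(y)+\sum_{j=1}^J\chi(w_j)-\sum_{j=1}^{J-1}\theta(w_{j+1})\zeta(w_j),\qquad F=\widetilde F+\tfrac1{50}\sqrt{1+|z|^2}.$$

We call the entries of $\nabla\Psi(y)$ the *weights* of the pieces. Every wall is at least $-11$.

### A.2 Detailed proof of Theorem 4.1

**Step 1: Curvature and Initial Gap.** We show that, for an absolute constant $C$,

$$-C\|H\|^2\le\nabla^2F[H,H]\le Ck\ell_kb^2\|H\|^2,\qquad F(0)-\inf F\le CJ. \tag{5}$$

Let dots denote derivatives along $H$, where $\|H\|\le1$. Then $|\dot w|\le1$ and $|\ddot w|=O(1/R_0)$. As a function of $w$, the two sums in $\widetilde F$ have a gradient of length $O(\sqrt J)$ and a tridiagonal Hessian with bounded entries. Their second derivative along $H$ is therefore $O(1)$. The same holds for each piece and for the last term of $F$. Since the weights sum to one,
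$$\ddot F=\nabla^2\Psi[\dot y,\dot y]+O(1).$$
Convexity of $\Psi$ gives the lower bound.

For each column $q$, the numbers $\langle\xi_{j,i},\dot x_q\rangle$ form a vector of Euclidean length at most one. Over all columns, these terms contribute at most $\sqrt b\,k^{1/p}$ to $\|\dot y\|_p$. The terms $\dot\beta_j$ contribute at most $(K+1)^{1/p}|\dot\beta|=O(\sqrt b)$. The remaining terms contribute at most $1+k^{1/p}$. Thus $\|\dot y\|_p^2=O(b)$, and Lemma A.1 gives $\ddot F=O(pKb)$.

Finally, $F(0)=O(1)$, $\Psi\ge-12$, and each summand of $\widetilde F$ is bounded below.

**Step 2: Large Gradients Before the Last Exit.** We show that

$$|w_J|\le1\quad\Longrightarrow\quad\|\nabla F\|_*>1/100. \tag{6}$$

Let $\pi_j$ be the weight of exit $j$, and $\Pi_j$ the total weight of stage $j$. Omitting terms with an index outside $1,\dots,J$,

$$\partial_{w_j}\widetilde F=\chi'(w_j)+15\theta'(w_j)(\Pi_{j+1}-\Pi_j)-\pi_j-\theta(w_{j+1})\zeta'(w_j)-\theta'(w_j)\zeta(w_{j-1}).$$

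Consequently,

$$-\partial_{w_j}\widetilde F\ge\mathbf 1_{\mathcal B}(w_j)+\pi_j+\theta(w_{j+1})\zeta'(w_j)\ge0. \tag{7}$$

*Suppose $|z|>R_0$.* The product $w_j\partial_{w_j}\widetilde F$ is nonnegative for $w_j\le0$ and bounded for $0<w_j\le12$. It vanishes for $w_j>12$, because the exit then has zero weight. The radial derivative of $w$ is $(\varrho'/\varrho)w$, and $0\le\varrho'/\varrho\le1/R_0$. So the derivative of $F$ along $z/|z|$ is at least
$$\frac{R_0}{50\sqrt{1+R_0^2}}-O(J/R_0)>\frac1{100}$$
by the choice of $R_0$.

*Suppose $|z|\le R_0$ and $\|\nabla F\|_*\le1/100$.* Then $|\partial_{w_j}\widetilde F|\le3/100$ for every $j$. By (7), each $w_j$ lies in $(-2,2)\cup(3,\infty)$, and a value in the first interval cannot be followed by one in the second. Since $|w_J|\le1$, there is $j^*\le J$ with $w_j>3$ for $1\le j<j^*$ and $|w_j|<2$ for $j\ge j^*$. Hence $\beta_{j^*}=0$, and every other $\beta_j$ equals $15$.

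Let $\bar y$ be the largest piece. Exit $j^*$ shows that $\bar y>-2$. Its weight is at most $0.03$ by (7). The other exits lie below $-13$ and have zero weight. The locks and walls therefore carry weight at least $0.97$.

Keep $z$ fixed and compare $x$ with
$$x_q'=\frac7{\sqrt b}\sum_{i:\,q(i)=q}\xi_{j^*,i},\qquad |x'_q|=7 .$$
At $x'$, every lock and wall is at most $-4$. These pieces are convex in $x$, and those of positive weight are at least $\bar y-1$ at $x$. Thus
$$\sum_q\langle\nabla_{x_q}F,x_q-x_q'\rangle\ge0.97(\bar y+3).$$
The walls give $|x_q-x'_q|\le\bar y+19$. By (4),
$$\|\nabla F\|_*\ge0.97\,\frac{\bar y+3}{\bar y+19}\ge\frac{0.97}{17},$$
a contradiction. This proves (6).

**Step 3: One Hidden Vector per Query.** List the vectors lexicographically as $\xi_1,\dots,\xi_M$, where $M=J(K+1)$. Let $F_t$ be obtained from $F$ by replacing $\xi_s$ by zero for all $s>t$. Put
$$\tau=\frac1{4K\max\{20\sqrt b,\,2R_0\}} .$$
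Call a point *$t$-blind* if $|\langle\xi_s,v\rangle|\le\tau|v|$ for all $s\ge t$ and all $v\in\{z,x_1,\dots,x_k\}$. We claim that $F=F_t$ near every $t$-blind point.

Let $\xi_t$ belong to stage $j$. For $j'\ge j$ we have $|w_{j'}|\le1/(4K)$, so $\theta(w_{j'})$ and $\chi(w_{j'})$ vanish nearby. Each $\xi_s$ with $s>t$ therefore enters $F$ only through its own lock or exit, which we call *hidden*. Also, $\beta_{j'}=15$ for $j'>j$. Put $\bar x=\max_q|x_q|$.

- If $\bar x\ge20$, every hidden piece is at most $3+\bar x/10$, while some wall is at least $\bar x-12$.
- If $\bar x<20$, the term containing $\xi_s$ in its own piece has absolute value at most $1/(4K)$ for every $s\ge t$. Hidden pieces of stage $j$ then lie at least $1/(2K)$ below the piece of $\xi_t$. Hidden pieces of later stages are at most $-11.75$, while the walls are at least $-11$.

In both cases, every hidden piece lies more than $\delta$ below a piece that is not hidden. This remains true nearby, and when the hidden vectors are multiplied by any factor in $[0,1]$. The hidden weights vanish throughout this interpolation, which proves the claim.

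**Step 4: Random Rotation.** Choose the orthonormal vectors uniformly at random. Run the algorithm while answering its $t$-th query from $F_t$. That query then depends only on the random seed and $\xi_1,\dots,\xi_{t-1}$. Given these, each $\xi_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. By Markov's inequality and a union bound, the probability that some query $t\le M$ is not $t$-blind is at most
$$\frac{(k+1)M^2}{\tau^2(d-M)} .$$
This is at most $1/10$ for a value of $d$ polynomial in $J$ and $K$.

Outside this event, Step 3 and induction show that the run coincides with the run on $F$. Every one of these queries has $|w_J|\le1$, so (6) applies. By averaging, the same probability bound holds for some fixed choice of the vectors.

**Step 5: Rescaling.** Suppose $k\ell_k\le\Gamma$. Set $f(W)=\alpha F(W/s)$, where

$$s=\frac{100C\epsilon}L,\qquad\alpha=100\epsilon s,\qquad b=\Big\lfloor\sqrt{\Gamma/(k\ell_k)}\Big\rfloor,\qquad J=\Big\lfloor\frac D{C\alpha}\Big\rfloor .$$

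For small enough $c$ we have $J\ge1$. Since $\alpha/s^2=L/C$, (5) gives Assumption 3.1 and the gap bound. Assumption 3.2 holds with $P_W=0$ and $Q_W$ the projector onto the first $k$ coordinates. Since $\alpha/s=100\epsilon$, with probability at least $9/10$ none of the first $M$ queries is $\epsilon$-stationary, and
$$M\ge Jkb=\Omega\big(\sqrt{k\Lambda L/\ell_k}\;D/\epsilon^2\big).$$

If $k\ell_k>\Gamma$, use the largest integer $k'\ge1$ with $k'\ell_{k'}\le\Gamma$ in place of $k$. Then $k'<k$ and $\Gamma<(k'+1)\ell_{k'+1}\le4k'\ell_\Gamma$. Hence $M\ge Jk'=\Omega(\Lambda D/(\ell_\Gamma\epsilon^2))$. ∎

## B Convergence proof for Corrected Muon

### B.1 Proof of Lemma 5.1

If $H=0$, take $Z=0$. Assume $H\ne0$.

**Step 1: An Envelope Along the Step.** Define

$$g(X)=f(Y+X)-f(Y)-\langle G,X\rangle,\qquad\omega(Z)=3L\|Z\|_p^2+\lambda\|Z\|_F^2,$$

and the Moreau-type envelope $\phi(t)=\min_Z\{g(tH+Z)+\omega(Z)\}$. For $|t|\le1$, the $\delta$-gradient property gives

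$$g(tH+Z)+\omega(Z)\ge L\|Z\|^2-2L\|H\|^2-\delta. \tag{8}$$

The minimum is therefore attained in a fixed compact set, and $\phi$ is continuous on $[-1,1]$. Moreover, $\phi(0)\le0$ and $\phi(-1)\ge-2L\|H\|^2-\delta$.

**Step 2: Charging the Head to the Penalty.** Fix $t\in(-1,1)$ and a minimiser $Z$. Let $P,Q$ be the projectors at $Y+tH+Z$. Split $H=B+E$, where
$$B=(I-P)H(I-Q),\qquad E=PH+(I-P)HQ .$$
Then $\|B\|\le\|H\|$, and Assumption 3.2 applies to $B$. The two summands of $E$ have orthogonal column spaces, rank at most $k$ and spectral norm at most $\|H\|$. Hence
$$\|E\|_F^2\le2k\|H\|^2,\qquad\|E\|_p^2\le(2k)^{2/p}\|E\|^2\le4\|H\|^2 .$$

Use $Z\mp sE$ as a candidate in $\phi(t\pm s)$. The argument of $g$ then moves by $\pm sB$. By (1), as $s\to0$,

$$\begin{aligned}\phi(t+s)+\phi(t-s)-2\phi(t)&\le s^2\big(L+24(p-1)L+4k\lambda\big)\|H\|^2+o(s^2)\\&=s^2(28p-23)L\|H\|^2+o(s^2).\end{aligned}$$

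**Step 3: From Local to Global.** Put $\kappa=(28p-22)L\|H\|^2$. By Step 2, the function $\phi(t)-\kappa t^2/2-\nu t$ has no local minimum in $(-1,1)$, for any $\nu$. Choose $\nu$ so that its values at $\pm1$ agree. Comparing them with its value at $0$ gives $\phi(1)+\phi(-1)\le2\phi(0)+\kappa$. Therefore
$$\phi(1)\le\delta+(28p-20)L\|H\|^2 .$$
A minimiser at $t=1$ satisfies (2), and (8) gives (3). ∎

### B.2 Proof of Theorem 5.2

**Step 1: The Subroutine.** In $\operatorname{Correct}(C,r)$, let $h_t$ be the linearisation of $f$ at $X_t$, and let $\bar h=A_N^{-1}\sum_ta_th_t$. The gradient of $\bar h$ is the returned average. We claim that

$$f(Y_N)\le\bar h(C+Z)+\tfrac\lambda2\|Z\|_F^2+\tfrac12Lr^2\qquad(\|Z\|\le r), \tag{9}$$

$$\bar h(C+Z)\le f(C+Z)+L\|Z\|^2+Lr^2\qquad(\text{all }Z). \tag{10}$$

All iterates lie in the spectral-norm ball of radius $r$ about $C$. Assumption 3.1 gives $h_t(X)\le f(X)+\frac L2\|X-X_t\|^2$, and averaging gives (10).

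For (9), note that $\Lambda a_t^2\le A_t$. The upper curvature bound gives
$$A_tf(Y_t)\le A_{t-1}h_t(Y_{t-1})+a_th_t(V_t)+\tfrac12\|V_t-V_{t-1}\|_F^2 .$$
Since $\|Y_{t-1}-X_t\|\le2ra_t/A_t$ and $A_{t-1}a_t\le A_t^2/4$, we also have
$$A_{t-1}h_t(Y_{t-1})\le A_{t-1}f(Y_{t-1})+\tfrac12a_tLr^2 .$$
The point $V_t$ minimises $\psi_t(V)=\sum_{s\le t}a_sh_s(V)+\frac12\|V-C\|_F^2$ over the ball. Strong convexity of $\psi_{t-1}$ gives
$$a_th_t(V_t)+\tfrac12\|V_t-V_{t-1}\|_F^2\le\psi_t(V_t)-\psi_{t-1}(V_{t-1}).$$
Summing over $t$ yields $A_Nf(Y_N)\le\psi_N(V_N)+\frac12A_NLr^2$. As $A_N\ge1/\lambda$, this proves (9).

**Step 2: Consequences of a Failed Test.** Suppose the test in line 2 fails. By (9), for $\|Z\|\le R$,

$$f(Y)-\Delta\le\bar h(Y)+\langle G,Z\rangle+\tfrac\lambda2\|Z\|_F^2 . \tag{11}$$

Taking $Z=0$ and applying (10) shows that $G$ is a $2\Delta$-gradient at $Y$. Also, (10) gives $\bar h(Y)\le f(Y)+\Delta$. Applying (11) to $-Z/3$ therefore gives

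$$\langle G,Z\rangle\le6\Delta+\tfrac\lambda6\|Z\|_F^2\qquad(\|Z\|\le3R). \tag{12}$$

**Step 3: Progress of the Long Step.** In line 3, put $H=-\eta\operatorname{polar}(G)$. The choice of parameters gives
$$28pL\|H\|^2\le5\Delta,\qquad\langle G,H\rangle\le-\eta\epsilon/4=-36\Delta .$$
Take $Z$ from Lemma 5.1 with $\delta=2\Delta$. By (3), $\|Z\|\le3R$. By (2) and (12),
$$f(Y+H+Z)+\tfrac\lambda2\|Z\|_F^2\le f(Y)+(-36+6+2+5)\Delta=f(Y)-23\Delta .$$
By (9) and (10) with $r=3R$, the loss at the returned point exceeds the left-hand side by at most $22.5\Delta$. So line 3, like line 2, lowers $f$ by at least $\Delta/2$.

**Step 4: The Final Phase.** In line 4, $G$ is a $2\Delta$-gradient with $\|G\|_*<\epsilon/4$. Suppose Muon takes $\lceil\Gamma\rceil$ steps from points that are not $\epsilon$-stationary. Their total length $s$ lies in $[\epsilon/(16L),\epsilon/(8L)]$, and they lower $f$ by at least $\epsilon s/2$. The $\delta$-gradient property limits this decrease to $\epsilon s/4+Ls^2+2\Delta$. Hence
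$$2\Delta\ge\epsilon s/8\ge\epsilon^2/(128L),$$
which contradicts $\Delta=\epsilon^2/(124416\,pL)$. Line 4 therefore uses at most $\lceil\Gamma\rceil$ queries.

**Step 5: Counting Queries.** There are at most $2D/\Delta+1=O(pLD/\epsilon^2)$ rounds. Apart from line 4, each uses at most $2N+2=O(\sqrt{k\Gamma/p})$ queries, where we used $p\le2k$. Multiplying and adding Step 4 proves the theorem. ∎

## C Proof of Proposition 4.2

Put $a=D/(4\epsilon)$. Let $g$ be convex with $g'=-2\epsilon$ on $(-\infty,a]$, and let $g''$ be the symmetric tent function on $[a,2a]$ with integral $2\epsilon$. Then $g''\le16\epsilon^2/D\le\Lambda$ and $g(0)-\inf g=3D/4$. Also put $h(x)=\frac\Lambda2(x-2\epsilon/\Lambda)^2$, so that $h(0)\le D/8$. The three functions below are convex, depend only on the first column, and belong to $\mathcal F(1,L,\Lambda,D)$.

**Step 1: Anchored Allocations.** If $f$ depends only on $W_{11}$, the buffer is a multiple of $e_1e_1^\top$. Only the leading singular pair changes $W_{11}$, which therefore moves by $0$ or $\pm\eta$.

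If $\eta\ge4\epsilon/\Lambda$, take $f=h(W_{11})$. Stationarity requires $W_{11}\in[\epsilon/\Lambda,3\epsilon/\Lambda]$, and this interval contains no integer multiple of $\eta$. If $\eta<4\epsilon/\Lambda$, take $f=g(W_{11})$. Stationarity requires $W_{11}>a$, which takes more than $\Lambda D/(16\epsilon^2)$ steps.

**Step 2: The Loss-Optimal Allocation.** Take $f=h(W_{11})+g(W_{21})$. Only the leading singular pair changes the first column, so the rule acts on it as gradient descent with exact line search. The two nonzero gradient entries start at $(-2\epsilon,-2\epsilon)$.

From gradient $(\pm2\epsilon,-2\epsilon)$, a step of size $2/\Lambda$ reverses the first entry and increases $W_{21}$ by $4\epsilon/\Lambda$. Provided the new $W_{21}$ is at most $a$, the new gradient is orthogonal to the old one. By strict convexity along the line, this step is then the unique minimiser. The gradient therefore has nuclear norm $2\sqrt2\,\epsilon$ throughout the first $\lfloor\Lambda D/(16\epsilon^2)\rfloor$ steps. ∎
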